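# The Memory Cost of Optimal Fixed-Time Regret with Two Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two experts and a known number of rounds $T$, the minimax regret is $\sqrt{T/2\pi}+o(1)$. Greenstreet, Harvey and Sanches Portella come within an additive constant of this value in constant time per round, storing only the round number and the gap between the experts. We determine how far this memory can be reduced. For a deterministic finite-state player, their guarantee requires $\Theta(T^{5/2})$ states with costs in $[0,1]$ and $\Theta(T^{3/2}\sqrt{\ln T})$ states with costs in $\{0,1\}$. These are special cases of tight trade-offs between states and excess regret. Moreover, with $o(T^2)$ and $o(T^{3/2})$ states respectively, the regret is at least $0.4867\sqrt T$ for large $T$. This is within three percent of the regret of a saturating counter. The proofs use an idea from the maximum overhang problem to show that a small machine cannot both track the gap and keep time.

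**Keywords:** experts, Cover, finite memory, lower bounds, fixed-time

## 1 Introduction

In prediction with two experts' advice, a player divides a unit of probability between two experts on each of $T$ rounds, and an adversary gives each expert a cost in $[0,1]$. The *regret* is the player's total cost minus that of the better expert. When $T$ is known, the optimal worst-case regret is
$$\rho_T:=\tfrac12\,\mathbb E|W_T|=\sqrt{T/2\pi}+o(1)\approx 0.3989\sqrt T,$$
where $(W_r)_{r\ge0}$ is a symmetric random walk started at $0$. This is due to Cover (1967) for binary costs; see McMahan (2013) for real costs. Greenstreet, Harvey and Sanches Portella (2022) obtain regret at most $\sqrt{T/2\pi}+1.24$ with $O(1)$ time per round.

Their regret and running time leave almost no room for improvement, but their memory might. All of these algorithms use both the gap between the experts and the round number. Gradient descent needs no clock, but its regret is about $0.5\sqrt T$. One may hope to recover the optimal constant with a coarse clock, or with one driven by the fluctuations of the costs. We show that this is impossible.

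### 1.1 The Case of Finite Memory

We measure memory by the number of states of a time-invariant machine, as in the literature going back to Hellman and Cover (1970) and surveyed by Berg, Ordentlich and Shayevitz (2024). For individual sequences, Meron and Feder (2004) and Dar and Feder (2011) study the average regret of a fixed machine as the horizon tends to infinity. Space lower bounds for the experts' problem (Srinivas et al., 2022; Woodruff et al., 2023) concern the dependence on the number of experts. We know of no earlier memory bound that separates $\sqrt{T/2\pi}$ from $\sqrt T/2$.

Let $N_{[0,1]}(T,\Delta)$ and $N_{\{0,1\}}(T,\Delta)$ be the least number of states of a deterministic machine with regret at most $\rho_T+\Delta$ for the indicated costs.

**Known results** (Cover, 1967; Greenstreet et al., 2022)**:** For binary costs, $O(T^2)$ states give regret $\rho_T$. For costs in $[0,1]$, the efficient algorithm with regret $\rho_T+O(1)$ stores a round number and an exact real gap.

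**Our contribution:** Matching upper and lower bounds for both kinds of costs, and a lower bound on the leading constant for smaller machines.

**Theorem 1.** *For all sufficiently large $T$, with absolute implied constants,*
$$N_{[0,1]}(T,\Delta)=\Theta\big(T^{5/2}/\Delta\big)\qquad\text{for }1\le\Delta\le0.08\sqrt T,$$
$$N_{\{0,1\}}(T,\Delta)=\Theta\Big(T^{3/2}\sqrt{\min\{\ln(\sqrt T/\Delta),\,T\}}\Big)\qquad\text{for }0\le\Delta\le0.08\sqrt T.$$

**Theorem 2.** *Consider machines, along any sequence of horizons $T\to\infty$, with $o(T^{3/2})$ states for costs in $\{0,1\}$, or with $o(T^2)$ states for costs in $[0,1]$. Their regret is at least $(\kappa-o(1))\sqrt T$, where*
$$\kappa:=3\ln(2+\sqrt3)-2\sqrt3=0.48677\ldots$$

Thus the guarantee of Greenstreet et al. costs exactly $\frac52\log_2T+O(1)$ bits, or $\frac32\log_2T+\frac12\log_2\log_2T+O(1)$ bits for binary costs.

Theorem 2 also exhibits a long range in which extra memory is almost useless. For binary costs, about $2\sqrt T$ states already give the leading constant $0.5$. It stays above $0.4867$ for $o(T^{3/2})$ states, and it reaches $1/\sqrt{2\pi}$ with any $\omega(T^{3/2})$ states.

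The exponent $3/2$ has the same origin as the bound of Paterson, Peres, Thorup, Winkler and Zwick (2009) that an overhang of $d$ requires $\Omega(d^3)$ blocks. We adapt their argument to machines whose transition graphs may have cycles. The other main difficulty is that a machine need not store anything resembling a gap or a time, so both must be extracted from its regret guarantee.

**Text organization:** Section 2 defines the model and Section 3 proves the upper bounds. Section 4 shows that small machines cannot track the gap while keeping time. From this we derive Theorem 2 in Section 5 and Theorem 1 in Section 6. Two computational proofs are deferred to the appendices.

## 2 Prediction with Finitely Many States

Throughout, $T$ is sufficiently large and $n:=\sqrt T$. We write $z^+:=\max\{z,0\}$ and $z^-:=\max\{-z,0\}$.

### 2.1 Machines and Words

A **machine** consists of a finite set of states $\Sigma$, an initial state, a deterministic transition map, and an output map $p:\Sigma\to[0,1]$. In state $s$ it puts mass $p(s)$ on expert 2. Its next state is a function of $s$ and the round's cost vector. Both maps may depend arbitrarily on $T$, but they do not see the round number. A machine is **binary** or **general** according to whether it must handle costs in $\{0,1\}$ or in $[0,1]$.

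We represent a cost vector $\ell$ by the **letter** $x=\ell(2)-\ell(1)$. The machines we construct read only $x$. In lower bounds we use only the cost vectors $(x^-,x^+)$, with $x\in\{\pm1\}$ for binary machines and $x\in[-1,1]$ for general ones.

If the word $w=x_1\cdots x_t$ leads through states $s_0,\dots,s_t$, we say that it **reaches** $s_t$ and define
$$|w|:=t,\qquad S(w):=\sum_{u\le t}x_u,\qquad A_1(w):=\sum_{u\le t}p(s_{u-1})x_u,\qquad A_2(w):=A_1(w)-S(w).$$
Here $S$ is the signed gap and $A_i$ is the regret against expert $i$. The **regret of the machine** is $\sup_{|w|=T}\max_iA_i(w)$. It also bounds $A_i(w)$ when $|w|<T$, because appending $+1$ never decreases $A_1$ and appending $-1$ never decreases $A_2$.

### 2.2 The Minimax Potential

For real $g$, define
$$v(t,g):=\mathbb E(g+W_{T-t})^-,\qquad p^*(t,g):=\tfrac12\big(v(t+1,g-1)-v(t+1,g+1)\big)\in[0,1].$$
Then $v(0,0)=\rho_T$ and $v(t,-g)=v(t,g)+g$. The function $v(t,\cdot)$ is nonnegative and convex, with right derivative $-\mathbb P(W_{T-t}>g)$. We have
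$$p^*(t,g)\,x+v(t+1,g+x)\le v(t,g)\qquad\text{for }|x|\le1.\tag{1}$$
Indeed, equality holds at $x=\pm1$ and the left side is convex. So if the player uses $p^*(t,g)$ after $t$ rounds with gap $g$, neither $A_1+v(t,g)$ nor $A_2+v(t,-g)$ ever increases, and the regret is at most $\rho_T$. This is Cover's strategy.

We use three standard estimates. For $r\le T$ and $z\ge0$ we have $\mathbb P(W_r\ge z)\le e^{-z^2/2T}$. For $T/5\le r\le T$ we have $\max_z\mathbb P(W_r=z)=O(1/n)$. Finally, Stirling's formula gives
$$\mathbb P(W_r=z)\ge n^{-1}e^{-O(1+z^2/T)}\quad\text{for }T/4\le r\le T,\ |z|\le T/8,\ z\equiv r\ (\mathrm{mod}\ 2).\tag{2}$$

## 3 Machines with Few States

Let us first recall what is possible without a clock. Let $k=\lceil n\rceil$, start from $p=1/2$, and update $p$ to $p-x/2k$ clipped to $[0,1]$. For binary costs this is a saturating counter with $2k+1$ states. The usual analysis of gradient descent (Zinkevich, 2003) bounds its regret by $k/4+T/4k\le n/2+1/4$. For general costs, rounding $p$ to a grid of spacing $\varepsilon/T$ adds $O(\varepsilon n)$ to this bound and uses $O(T/\varepsilon)$ states.

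To approach $\rho_T$, we keep an exact clock and compress only the gap.

**Proposition 3.** *The upper bounds in Theorem 1 hold.*

**Proof.** *General costs.* Let $\Psi(g):=\int_0^ge^{-z^2/2T}dz$. The grid $\{g:\Psi(g)\in(\Delta/T)\mathbb Z\}$ has $O(T^{3/2}/\Delta)$ points. The machine stores $t$ and a grid point $g$, initially $0$. It plays $p^*(t,g)$ and then rounds $g+x$ to the grid, toward zero.

Rounding $z\ge0$ down to $z'\geq0$ does not increase $v(t,-z)$. It increases $v(t,z)$ by
$$\int_{z'}^z\mathbb P(W_{T-t}>u)\,du\le\Psi(z)-\Psi(z')\le\Delta/T.$$
The case $z<0$ is symmetric. By (1), each of $A_1+v(t,g)$ and $A_2+v(t,-g)$ grows by at most $\Delta/T$ per round. Hence the regret is at most $\rho_T+\Delta$.

*Binary costs.* We stretch Cover's strategy and discard outward steps, in the manner of the constraint reductions of Cutkosky and Orabona (2018) and Cutkosky (2020). Let $\theta:=\Delta/\rho_T\le1$. The machine stores $t$ and an integer $g$, initially $0$. It computes $\tilde p=(1+\theta)p^*(t,g)-\theta/2$ and plays the point $p\in[0,1]$ nearest to $\tilde p$. It then adds $\tilde x$ to $g$, where $\tilde x=0$ if $\tilde p<0<x$ or if $\tilde p>1$ and $x<0$, and $\tilde x=x$ otherwise.

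In every case $(p-u)x\le(\tilde p-u)\tilde x$ for $u\in\{0,1\}$. Each $\tilde p-u$ is a nonnegative combination of $p^*$ and $p^*-1$ with coefficients summing to $1+\theta$. Cover's guarantee for the sequence $(\tilde x_t)$ therefore bounds the regret by $(1+\theta)\rho_T=\rho_T+\Delta$.

For integers $g>0$ we have $p^*(t,g)\le e^{-g^2/2T}$, and $g$ cannot increase when $p^*(t,g)<\theta/4$. By symmetry, $|g|\le\min\{T,\,1+\sqrt{2T\ln(4/\theta)}\}$ at all times. This gives the stated number of states. ∎

## 4 Tracking the Gap While Keeping Time

A **fair adversary** draws each letter from a finitely supported distribution that may depend on the past, has mean zero, and is supported on $1/2\le|x|\le1$. We run a machine against it from any fixed state $s_0$, possibly for more than $T$ rounds. For $f:\Sigma\to\mathbb R$, write $\nabla f_t:=f(s_t)-f(s_{t-1})$.

Fix stopping times $\sigma\le\tau$ with $\mathbb E\tau\le m$, and functions $\gamma,d:\Sigma\to\mathbb R$. We think of $\gamma$ as an estimate of the gap and of $d$ as a clock. Define the **tracking error** of $\gamma$ and the **progress** of $d$ by
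$$\Gamma:=\mathbb E\sum_{t=1}^{\tau}|\nabla\gamma_t-x_t|,\qquad \Pi:=\sum_{t=\sigma+1}^{\tau}\min\{\nabla d_t,1\}.$$
The truncation in $\Pi$ gives the clock no credit for jumping ahead.

### 4.1 Counting Records

A clock can make progress only by setting new records. We bound the number of records using the expected distance between two independent runs. This is the "spread" of Paterson et al. (2009), and its combination with Cauchy–Schwarz comes from their Lemma 5.10; see also Florescu, Peres and Rácz (2017).

**Lemma 4.** *For every fair adversary and every $\Sigma'\subseteq\Sigma$,*
$$\mathbb E\,\Pi^+\le1+\sqrt{8|\Sigma'|(\sqrt m+\Gamma)}+\mathbb E\,\#\{t<\tau:s_t\notin\Sigma'\}.$$

**Proof.** Call $t>\sigma$ a *record* if $d(s_t)>d(s_u)$ for all $\sigma\le u<t$. If $\mathcal R$ is the set of records up to $\tau$, then
$$d(s_\tau)-d(s_\sigma)\le\sum_{t\in\mathcal R}\nabla d_t\le|\mathcal R|+\sum_{\sigma<t\le\tau}(\nabla d_t-1)^+.$$
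Hence $\Pi\le|\mathcal R|$. Let $q_s$ be the probability that $s_t=s$ at some record $t<\tau$. A state occurs at no more than one record, so it suffices to bound $\sum_{s\in\Sigma'}q_s$. By Cauchy–Schwarz, it suffices to prove $\sum_sq_s^2\le8(\sqrt m+\Gamma)$.

Take two independent runs and reveal each up to its own $\sigma$. Then interleave them. Among the runs that have not reached their $\tau$, always advance one whose maximum of $d$ since its $\sigma$ is smallest.

Suppose both runs visit $s$ at a record before their $\tau$. The first to arrive waits at $s$, since the other's maximum stays below $d(s)$ until it arrives too. So some interleaved step begins with both runs at $s$. Let $Z$ be the difference between the current values of $\gamma$ in the two runs. By independence, the expected number of steps beginning with $Z=0$ is at least $\sum_sq_s^2$.

Each step adds to $Z$ a martingale difference $\xi$ with $1/2\le|\xi|\le1$, plus an error. The absolute errors have total expectation at most $2\Gamma$. The conditional mean of $|Z+\xi|-|Z|$ is always nonnegative, and is at least $1/2$ when $Z=0$. Therefore
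$$\tfrac12\sum_sq_s^2-2\Gamma\le\mathbb E\big(|Z_{\rm end}|-|Z_{\rm start}|\big)\le\mathbb E|Z_{\rm end}-Z_{\rm start}|\le\sqrt{2m}+2\Gamma.\qquad∎$$

### 4.2 From Binary to General Costs

With real letters, the adversary can confine the machine to a small fraction of its states. It does so by keeping $\gamma$ near a shifted lattice.

**Lemma 5.** *Fix a general machine, a function $\gamma$, and $0<\delta\le1/8$. There is a fair adversary with $|x_t|\ge1-2\delta$ such that, for all $d,\sigma,\tau$ as above,*
$$\mathbb E\,\Pi^+\le1+\sqrt{24\,\delta|\Sigma|(\sqrt m+\Gamma)}+(\Gamma+1)/\delta.$$

**Proof.** By averaging, there is a translate $\mathcal L$ of $(1-\delta)\mathbb Z$ for which $\Sigma':=\{s:\operatorname{dist}(\gamma(s),\mathcal L)\le\delta\}$ has at most $3\delta|\Sigma|$ elements. Let $e_t$ be $\gamma(s_t)$ minus a nearest point of $\mathcal L$, and let $c_t$ be $e_t$ clipped to $[-\delta,\delta]$. The adversary picks $x_{t+1}=\pm(1-\delta)-c_t$, with the probabilities that make the mean zero. Then
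$$|e_{t+1}|\le|e_t|-|c_t|+|\nabla\gamma_{t+1}-x_{t+1}|.$$
Summing gives $\mathbb E\sum_{t<\tau}|c_t|\le\Gamma+1$. Since $|c_t|=\delta$ whenever $s_t\notin\Sigma'$, the claim follows from Lemma 4. ∎

In the applications, a formula for $\gamma$ or $d$ may be undefined on states where its value is never needed. We assign the value $0$ there.

## 5 Bounding the Leading Constant

We now prove Theorem 2. A machine that cannot keep time reaches its typical states by both short and long words. This lets the adversary exchange rounds for regret at some rate $\Lambda$. It can shorten a random walk at a cost of $\Lambda$ per step, and then spend almost the entire horizon earning $\Lambda$ per step. The walk may then be stopped at a time that is not bounded by $T$.

Let $C\ge0$ be the regret of the machine; we may assume $C\le n$. Fix $0<\eta<1/10$. In this section, asymptotic notation refers to $T\to\infty$ with $\eta$ fixed. Set
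$$T':=\lfloor(1-\eta)T\rfloor,\qquad\mu:=2/(\eta^2n).$$

### 5.1 Short and Long Words

For $0\le r\le T$, let $f_i(s,r)\in[-\infty,C]$ be the supremum of $A_i(w)$ over words of length $r$ reaching $s$. Define
$$\alpha_i(s):=\max_{r\le T}\{f_i(s,r)-\mu r\},\qquad\beta_i(s):=\max_{r\le T}\{f_i(s,r)-\mu(r-T')^+\}.$$
These measure the regret with which $s$ can be reached quickly and slowly. We have $\alpha_i\le\beta_i\le C$, and $\alpha_i\ge0$ at the initial state. Our estimate of the gap is $\gamma:=\alpha_1-\alpha_2$.

Run the machine from its initial state. In the binary case use independent uniform signs. In the general case use the adversary of Lemma 5 with $\delta=\omega/n$, where $\omega\to\infty$ so slowly that $\delta\to0$ and $\omega|\Sigma|=o(T^2)$. Write $A_{i,t}$ and $S_t$ for the regrets and the gap after $t$ rounds. All three are martingales.

### 5.2 A Stopping Rule

Stopped random walks also give the anytime lower bound of Harvey et al. (2020). Our rule is different and uses a running extremum, in the spirit of Azéma and Yor (1979). Let
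$$\varphi(y):=\frac{\sqrt3}{(1+y)\sqrt{1-2y}},\qquad k(\pi,y):=\tfrac13\varphi(y)^2(\pi-y)^2(\pi+2y).$$
Starting from $\pi_0=1/2$ and $y_0=1/2-\eta$, set
$$\pi_{t+1}:=\pi_t+\frac{x_{t+1}}{\varphi(y_t)\sqrt{T'}},\qquad y_{t+1}:=\min\{y_t,\pi_{t+1},1-\pi_{t+1}\}.$$
Let $\tau$ be the first $t$ with $y_t\le2\eta$ or $\min_i\alpha_i(s_t)<-n/\eta$. Put $\pi_{1,t}:=\pi_t$, $\pi_{2,t}:=1-\pi_t$ and $k_{i,t}:=k(\pi_{i,t},y_t)$.

One may think of $\pi_{i,t}$ as the probability that expert $i$ will be the final benchmark. The next lemma, proved in Appendix A, lists the properties we need. We write $\mathbb E_t$ for expectation given the first $t$ letters.

**Lemma 6.** *The following hold for $i\in\{1,2\}$.*

1. *We have $\mathbb E\tau=O(T)$. For $t\le\tau$ we have $k_{i,t}\ge0$ and $\pi_{i,t}-k_{i,t}\ge\eta$.*
2. *We have $\mathbb E\sum_{t<\tau}\big|\mathbb E_tk_{i,t+1}-k_{i,t}-\pi_{i,t}/T'\big|=o(1)$.*
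3. *We have $\mathbb E[\pi_\tau S_\tau]+n\,\mathbb P(y_\tau>2\eta)\ge I_\eta\sqrt{T'}-o(n)$, where $I_\eta$ depends only on $\eta$ and tends to $\kappa$ as $\eta\to0$.*

### 5.3 Exchanging Rounds for Regret

Let $\Lambda_{i,t}$ be the least multiple of $\eta/n$ with
$$T'\Lambda_{i,t}>\max_{u\le t}\big(\beta_i(s_u)-\alpha_i(s_u)\big),$$
and let $B_{i,t}:=A_{i,t}-\sum_{u<t}\Lambda_{i,u}$. The next lemma makes the exchange precise.

**Lemma 7.** *We have $0<\Lambda_{i,t}\le\mu$ for $t\le\tau$. There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E=o(n)$ such that, for both $i$,*
$$B_{i,\tau}\le\alpha_i(s_\tau)+\mathcal E\qquad\text{and}\qquad B_{i,\tau}+T'\Lambda_{i,\tau}\le C+\eta n+\mathcal E.$$

**Proof.** We drop the index $i$ where possible and put $a_t:=A_t-A_{t-1}$. Appending a letter shows that $f(s_{t+1},r+1)\ge f(s_t,r)+a_{t+1}$ for $r<T$.

For $t<\tau$ we have $\beta(s_t)\ge\alpha(s_t)\ge-n/\eta$, while $f\le n$ and $\mu\eta T>n+n/\eta$. So a maximizing length is less than $\eta T$ for $\alpha(s_t)$, and less than $T$ for $\beta(s_t)$. Consequently
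$$\nabla G_{t+1}\ge a_{t+1}-\mu\qquad\text{for }G\in\{\alpha,\beta\}\text{ and }t<\tau.\tag{3}$$
In particular $\alpha(s_\tau)\ge-n/\eta-2$, which gives $\Lambda_t\le\mu$ for $t\le\tau$. Positivity follows from $\beta\ge\alpha$.

The nonnegative terms $\nabla\alpha_t-a_t+\mu$, summed up to $\tau$, have expectation at most $C+\mu\,\mathbb E\tau=O(n)$. The difference between these terms for the two experts is $\nabla\gamma_t-x_t$. Hence $\Gamma=O(n)$. Lemma 4 with $\Sigma'=\Sigma$ in the binary case, or Lemma 5 in the general case, now gives
$$\mathbb E\,\Pi^+=o(T)\tag{4}$$
uniformly over all functions $d$ and all pairs of stopping times bounded by $\tau$.

The process $\Lambda_t$ is nondecreasing and has $O(1)$ possible values. For each such value $\lambda$, the times $t<\tau$ with $\Lambda_t=\lambda$ form a possibly empty *phase* $[\sigma_\lambda,\tau_\lambda)$ whose endpoints are stopping times. Define
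$$F(s):=\max_{r\le T'}\{f(s,r)-\lambda r\}.$$
For $t$ in the phase we have $F(s_t)\ge\alpha(s_t)$, since $\lambda\le\mu$ and $\eta T\le T'$. On the other hand, the term $r=T'$ is at most $\beta(s_t)-\lambda T'<\alpha(s_t)$. So the maximum is attained below $T'$, and $\nabla F_{t+1}\ge a_{t+1}-\lambda$.

For $G\in\{\alpha,\beta\}$, take $d:=(F-G)/\mu$. The last inequality and (3) combine into
$$\nabla G_{t+1}\ge a_{t+1}-\lambda-\mu\min\{\nabla d_{t+1},1\}.$$
Summing over the phase yields
$$G(s_{\tau_\lambda})-G(s_{\sigma_\lambda})\ge B_{\tau_\lambda}-B_{\sigma_\lambda}-\mu\Pi^+.\tag{5}$$
Let $\mathcal E$ be the sum of the terms $\mu\Pi^+$ over all $i$, $\lambda$ and $G$. By (4), $\mathbb E\,\mathcal E=o(n)$. Adding (5) over all phases with $G=\alpha$ proves the first inequality of the lemma.

For the second, let $\sigma$ be the first time with $\Lambda_\sigma=\Lambda_\tau$. By the definition of $\Lambda$,
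$$\beta(s_\sigma)\ge\alpha(s_\sigma)+T'\Lambda_\tau-\eta n.$$
Apply (5) with $G=\alpha$ before $\sigma$ and with $G=\beta$ after $\sigma$. This gives $C\ge\beta(s_\tau)\ge B_\tau+T'\Lambda_\tau-\eta n-\mathcal E$. ∎

It remains to average these four inequalities with the weights supplied by the stopping rule.

**Proof of Theorem 2.** Consider
$$\Phi_t:=\sum_{i=1}^2\Big[(\pi_{i,t}-k_{i,t})B_{i,t}+k_{i,t}\big(B_{i,t}+T'\Lambda_{i,t}\big)\Big].$$
The four weights are nonnegative and sum to one. If $y_\tau>2\eta$, then $\alpha_i(s_\tau)<-n/\eta$ for some $i$, and $\pi_{i,\tau}-k_{i,\tau}\ge\eta$. Lemma 7 therefore gives
$$\mathbb E\,\Phi_\tau\le C+\eta n+o(n)-n\,\mathbb P(y_\tau>2\eta).$$

For a lower bound, rewrite
$$\Phi_t=A_{2,t}+\pi_tS_t+\sum_{i=1}^2\Big[k_{i,t}T'\Lambda_{i,t}-\pi_{i,t}\sum_{u<t}\Lambda_{i,u}\Big].$$
Each bracket starts nonnegative. Since $\Lambda_i$ is nondecreasing, $k_i\ge0$ and $\pi_i$ is a martingale, the conditional mean of its increment is at least
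$$T'\Lambda_{i,t}\big(\mathbb E_tk_{i,t+1}-k_{i,t}-\pi_{i,t}/T'\big).$$
We have $T'\Lambda_{i,t}=O(n)$, so Lemma 6(2) gives $\mathbb E\,\Phi_\tau\ge\mathbb E[\pi_\tau S_\tau]-o(n)$. Optional stopping is valid because, for fixed $T$, all the stopped processes are dominated by a multiple of $1+\tau$.

By Lemma 6(3), $C\ge I_\eta\sqrt{T'}-\eta n-o(n)$. Let $T\to\infty$ and then $\eta\to0$. ∎

## 6 Bounding the Number of States

Fix a machine with regret at most $\rho_T+\Delta$. When $\Delta$ is small compared with $n$, we shall see that its state nearly determines both the time and the gap. Section 4 can then be applied in small windows of the time–gap plane. All implied constants in this section are absolute.

### 6.1 The Slack of a Word

For $|w|\le T$, define the **slack**
$$\operatorname{sl}(w):=\rho_T+\Delta-A_1(w)-v(|w|,S(w)).$$
The empty word has slack $\Delta$. By the equality case of (1), the slack is a martingale when uniform signs are appended. It is nonnegative at length $T$, where $A_1+v=\max\{A_1,A_2\}$. Hence it is always nonnegative. Define also
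$$D(w,w'):=|S(w)-S(w')|+\big||w|-|w'|\big|/n.$$

Two words that reach the same state receive the same future plays. If both have little slack, they must be close in $D$. We prove this in Appendix B.

**Lemma 8.** *There is an absolute constant $C_0\geq1$ with the following property. Let $1\le K\le n/200$ and $M:=e^{C_0K^2}$. If $w$ and $w'$ reach the same state, have lengths at most $3T/4$, and have gaps in $[-2Kn,2Kn]$, then*
$$D(w,w')\le M\big(\operatorname{sl}(w)+\operatorname{sl}(w')+1\big).$$
*If all their letters are $\pm1$, the term $+1$ may be omitted.*

### 6.2 A Single Window

Let $K$ and $M$ be as in Lemma 8. Let $L\ge200$ be a sufficiently large absolute constant, and set $h:=\lfloor n/(LM)\rfloor$.

**Lemma 9.** *Let $w_0$ have length $t_0\le T/2$ and gap $g_0\in[-Kn,Kn]$. Suppose that*
$$\operatorname{sl}(w_0)+1\le\zeta\le\frac{h^2}{LMn}.\tag{6}$$

1. *For a binary machine, the words with $t_0\le|w|\le t_0+h^2$, $|S(w)-g_0|\le2h$ and $\operatorname{sl}(w)\le8\zeta$ reach $\Omega(h^3)$ different states.*
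2. *A general machine has $\Omega\big(h^5/(M\zeta)\big)$ states.*

**Proof.** Note that (6) implies $h^2\ge n$, so $h$ is large. Let $\mathcal W$ be the set of words with $\big||w|-t_0\big|\le2h^2$ and $|S(w)-g_0|\le4h$. Lemma 8 applies to these words.

*Step 1: linearizing the potential.* Let $\bar v(t,g):=\mathbb E(g+\sqrt{T-t}\,Z)^-$ with $Z$ standard normal. Up to sign and an additive constant, this is the continuous potential of Greenstreet et al. The mean central limit theorem (Goldstein, 2010) gives $|\mathbb Ef(W_r)-\mathbb Ef(\sqrt rZ)|\le1$ for every 1-Lipschitz $f$. Thus $|v-\bar v|\le1$.

For $t\le3T/4$, the derivatives $\partial_{gg}\bar v$, $\partial_{gt}\bar v$ and $\partial_{tt}\bar v$ are $O(n^{-1})$, $O(n^{-2})$ and $O(n^{-3})$. Set
$$\hat A(w):=A_1(w)+\partial_g\bar v(t_0,g_0)\,S(w)+\partial_t\bar v(t_0,g_0)\,|w|.$$
For $w,w'\in\mathcal W$ reaching the same state, write $D=D(w,w')$. Then
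$$\hat A(w')-\hat A(w)\le\operatorname{sl}(w)-\operatorname{sl}(w')+2+O(h/n)D\le2\operatorname{sl}(w)+3-\frac D{2M}.$$
The second step uses Lemma 8 and takes $L$ large enough that the factor $O(h/n)$ is at most $1/(2M)$.

Define $J_0:=4M\hat A$, $J_1:=J_0+S$ and $J_2(w):=J_0(w)+|w|/n$. For each $j\in\{0,1,2\}$ we obtain
$$J_j(w')-J_j(w)\le12M(\operatorname{sl}(w)+1)-D(w,w').\tag{7}$$

*Step 2: reading the gap and time from the state.* Let $F_j(s)$ be the supremum of $J_j$ over words of $\mathcal W$ reaching $s$, and put
$$\gamma:=F_1-F_0,\qquad d:=n(F_2-F_0).$$
Extend $w_0$ to words $w_1,w_2,\dots$, reaching states $s_1,s_2,\dots$. In the binary case use uniform signs. In the general case use the adversary of Lemma 5 with $\delta:=200M\zeta/h^2\le1/n$. Let $\sigma=0$, and let $\tau$ be the first $t$ such that $t=h^2$, or $|S(w_t)-g_0|>2h$, or $\operatorname{sl}(w_t)>8\zeta$. Then $w_t\in\mathcal W$ for $t\le\tau$.

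We claim that $\mathbb E\operatorname{sl}(w_\tau)\le\zeta$. In the binary case the slack is a martingale. In the general case its drift is the expected difference between the two sides of (1). This difference vanishes at $x=\pm1$. It is $O(1/n)$-Lipschitz in $x$, because the slope of $v$ varies by $O(1/n)$ over an interval of length two. The total drift is therefore $O(h^2\delta/n)=O(L^{-2})\le1$, which proves the claim.

By Markov's and Kolmogorov's inequalities, $\mathbb P(\tau<h^2)\le1/8+1/4$. Hence $\mathbb E\tau\ge5h^2/8$.

*Step 3: bounding the errors.* Let $Y_{j,t}:=F_j(s_t)-J_j(w_t)\ge0$. By (7), $\mathbb EY_{j,\tau}\le24M\zeta$.

We claim that $Y_{j,t}$ is nondecreasing up to $\tau$. Let $t<\tau$, and let $w'\in\mathcal W$ reach $s_t$ with $J_j(w')\ge J_j(w_t)$. Then (7) gives $D(w_t,w')\le108M\zeta\le h^2/n$. It follows that $w'x_{t+1}\in\mathcal W$. This word reaches $s_{t+1}$, and the new letter changes $J_j(w')$ and $J_j(w_t)$ by the same amount. Taking the supremum over $w'$ proves the claim.

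Now $\gamma(s_t)=S(w_t)+Y_{1,t}-Y_{0,t}$ and $d(s_t)=|w_t|+n(Y_{2,t}-Y_{0,t})$. By monotonicity,
$$\Gamma\le\mathbb E(Y_{0,\tau}+Y_{1,\tau})\le48M\zeta\le h,\qquad\mathbb E\,\Pi\ge\mathbb E\tau-n\,\mathbb EY_{0,\tau}\ge h^2/2.$$

For part 1, apply Lemma 4 with $m=h^2$ and with $\Sigma'$ the set of states in the statement. This gives $h^2/2\le1+\sqrt{16|\Sigma'|h}$. For part 2, we have $(\Gamma+1)/\delta\le h^2/4$, so Lemma 5 gives $\delta|\Sigma|=\Omega(h^3)$. ∎

### 6.3 Adding Up the Windows

For general costs one window is enough. For binary costs, the logarithmic factor comes from windows in the tails of the random walk.

**Proof of Theorem 1.** The upper bounds are Proposition 3. Write $\varepsilon:=\Delta/n$, and let $\varepsilon_0>0$ be a sufficiently small absolute constant.

Since $1/\sqrt{2\pi}+0.08<\kappa$, Theorem 2 implies $N_{[0,1]}(T,0.08n)=\Omega(T^2)$ and $N_{\{0,1\}}(T,0.08n)=\Omega(T^{3/2})$. This settles $\varepsilon_0\le\varepsilon\le0.08$, so assume $\varepsilon<\varepsilon_0$.

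For general costs, apply Lemma 9 with $K=1$, the empty word, and $\zeta=2\Delta$. Here $M$ is constant and $h=\Theta(n)$, so (6) holds and the machine has $\Omega(T^{5/2}/\Delta)$ states.

For binary costs, let $K:=c\sqrt{\min\{\ln(1/\varepsilon),T\}}$. Choose the constant $c\le1/200$ so small that each factor $e^{O(K^2)}$ below is at most $\varepsilon^{-1/2}$. Then choose $\varepsilon_0$ so small that $K\ge1$. We must find $\Omega(KT^{3/2})$ states.

*Case 1: $\varepsilon\ge1/n$.* In this case $h\ge2$ and $h/n=e^{-O(K^2)}$. Pair each multiple $t_0$ of $3h^2$ in $[T/4,T/2]$ with each interval $[7hj,7hj+h]\subseteq[0,Kn]$, $j\in\mathbb Z$. There are $\Omega(KT^{3/2}/h^3)$ pairs.

By (2), a uniform word of length $t_0$ has its gap in the given interval with probability $e^{-O(K^2)}$. Its expected slack is $\Delta$. So each pair has a word $w_0$ with $\operatorname{sl}(w_0)+1\le\zeta$, for a common value $\zeta=\Delta e^{O(K^2)}$. Condition (6) holds because $\zeta LMn/h^2=\varepsilon e^{O(K^2)}\le1$.

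Lemma 9 gives $\Omega(h^3)$ states for each pair. Words counted for different pairs differ by at least $2h^2$ in length or by at least $2h$ in gap, so $D\ge2h^2/n>16M\zeta$. By Lemma 8 they reach different states. Summing over the pairs gives the bound.

*Case 2: $T^{-4}<\varepsilon<1/n$.* Here $\ln(1/\varepsilon)=\Theta(\ln T)$, so the bound follows from Case 1 with $\Delta=1$.

*Case 3: $\varepsilon\le T^{-4}$.* Consider the $\Omega(KT^{3/2})$ integer points $(t,g)\in[T/4,T/2]\times[0,Kn]$ with $g\equiv t\pmod 2$. By (2), each is realized by a word of slack at most $\varepsilon Te^{O(K^2)}$. If two of these words reached the same state, Lemma 8 would give
$$1/n\le D\le\varepsilon Te^{O(K^2)}\le\sqrt\varepsilon\,T\le1/T,$$
a contradiction. ∎

## 7 On the Remaining Gaps

Theorem 2 and the saturating counter place the best leading constant for small machines between $0.4867$ and $0.5$. We do not know its exact value, or whether it is the same throughout that range of memory sizes. Correspondingly, our proof allows $0.08$ in Theorem 1 to be replaced by any constant below $\kappa-1/\sqrt{2\pi}\approx0.0878$, while the theorem fails above $1/2-1/\sqrt{2\pi}\approx0.1011$.

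We have not determined $N_{[0,1]}(T,\Delta)$ when $\Delta$ tends to zero. Our lower bounds also rely on deterministic transitions, since they replace one word by another that reaches the same state. The trade-off for machines with random transitions, judged by expected regret, is a separate question.

## Appendix A. Missing Proofs for Section 5

**Proof of Lemma 6.** *Part 1.* Up to $\tau$, the martingale $\pi_t$ has steps of size $\Theta(1/n)$. Hence $\eta\le y_t\le\pi_t\le1-y_t$ for $t\le\tau$. Its second moment then gives $\mathbb E\tau=O(T)$.

Clearly $k\ge0$ on this domain. The function $\pi-k(\pi,y)$ is concave for $\pi\ge0$. It equals $y$ at $\pi=y$, and it equals $y(2-y)/(1+y)\ge y$ at $\pi=1-y$. So it is at least $\eta$ between these points.

*Part 2.* Let $G$ be smooth on $[0,1]\times[\eta,1/2-\eta]$, with $\partial_yG=0$ whenever $\pi\in\{y,1-y\}$. Write $G_t:=G(\pi_t,y_t)$. If $y_{t+1}<y_t$, then $\pi_{t+1}\in\{y_{t+1},1-y_{t+1}\}$. Hence in all cases
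$$G_{t+1}-G(\pi_{t+1},y_t)=O\big((y_t-y_{t+1})^2\big).$$
These errors sum to $O(1/n)$, because $y_t$ is monotone with steps $O(1/n)$. Now expand in $\pi$ to second order. Using $\mathbb E_tx_{t+1}=0$, $x_{t+1}^2=1-o(1)$ and $\mathbb E\tau=O(T)$, we get
$$\mathbb E\sum_{t<\tau}\Big|\mathbb E_tG_{t+1}-G_t-\frac{\partial_{\pi\pi}G(\pi_t,y_t)}{2\varphi(y_t)^2T'}\Big|=o(1).\tag{8}$$

For $k$ we have $\partial_{\pi\pi}k=2\pi\varphi(y)^2$ and
$$\partial_yk=2y\,\varphi(y)^2(\pi-y)\Big[\frac{(\pi-y)(\pi+2y)}{(1-2y)(1+y)}-1\Big].$$
The latter vanishes at $\pi=y$ and at $\pi=1-y$. Applying (8) to $k(\pi,y)$ and to $k(1-\pi,y)$ proves part 2.

*Part 3.* Let $I_\eta:=\int_{2\eta}^{1/2-\eta}(1-2z)\varphi(z)\,dz$. As $\eta\to0$, the substitution $u=\sqrt{1-2z}$ shows that $I_\eta$ increases to
$$\sqrt3\int_0^1\frac{2u^2}{3-u^2}\,du=3\ln(2+\sqrt3)-2\sqrt3=\kappa<\tfrac12.$$
Consider
$$H(\pi,y):=\varphi(y)\Big[(\pi-\tfrac12)^2-(\tfrac12-y)^2\Big]+\int_y^{1/2-\eta}(1-2z)\varphi(z)\,dz.$$
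It satisfies the boundary condition for (8), and $\partial_{\pi\pi}H=2\varphi(y)$. Since $\pi_t$ and $S_t$ are martingales,
$$\mathbb E[\pi_\tau S_\tau]=\mathbb E\sum_{t<\tau}\frac{x_{t+1}^2}{\varphi(y_t)\sqrt{T'}}=\sqrt{T'}\,(\mathbb EH_\tau-H_0)+o(n).$$
We have $H_0\le0$. If $y_\tau\le2\eta$, then $\pi_\tau\in\{y_\tau,1-y_\tau\}$ and so $H_\tau\ge I_\eta$. Otherwise,
$$H_\tau\ge-\varphi(y_\tau)(\tfrac12-y_\tau)^2\ge-\sqrt3/4\ge I_\eta-1.$$
Thus $\mathbb EH_\tau\ge I_\eta-\mathbb P(y_\tau>2\eta)$, which proves part 3. ∎

## Appendix B. Missing Proofs for Section 6

**Proof of Lemma 8.** Let $w,w'$ have lengths $t\le t'$ and gaps $g,g'$. Put $j:=t'-t$, $e:=g'-g$ and $r:=T-t'$. Append the same $r$ uniform signs to both words. The machine makes the same plays after both, so the difference between the resulting slacks is $\psi(U)-c$, where
$$U:=g+W_r,\qquad\psi(u):=\mathbb E(u+W_j)^--(u+e)^-,\qquad c:=A_1(w')-A_1(w).$$
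Both slacks are nonnegative martingales. Hence
$$z:=\mathbb E|\psi(U)-c|\le\operatorname{sl}(w)+\operatorname{sl}(w').$$

It suffices to prove $|e|+j/n\le\exp(O(K^2))\,z$ when $g\equiv t$ and $g'\equiv t'\pmod2$ are integers. This holds automatically for words of signs. In general we can arrange it by moving $g$ and $g'$ by at most one each, which changes $z$ and $|e|$ by at most two.

Call an integer *admissible* if it has the parity of $U$. By (2), every admissible $u$ with $|u|\le20Kn$ has $\mathbb P(U=u)\ge q$, where $q=n^{-1}\exp(-O(K^2))$. Define
$$b(u):=\mathbb E(u+W_j)^--u^-=\mathbb E(W_j-|u|)^+.$$
Then $|\psi-b|\le|e|$ everywhere.

*The gaps are close.* Since $b$ is even, $\psi(-u)-\psi(u)=e$ for $u>|e|$. There are at least $n$ admissible $u$ in $(|e|,20Kn]$, and each pair $\{u,-u\}$ contributes at least $q|e|$ to $z$. Hence
$$|e|\le z/(nq).\tag{9}$$

*The lengths are close.* Let $m:=2\lceil4n\rceil$, and let the sums below range over admissible $u$ unless stated otherwise. Since $\mathbb E|b(U)-c|\le z+|e|$,
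$$\frac{z+|e|}q\ge\sum_{0\le u<m}\big(b(u)-b(u+m)\big)\ge\sum_{u\ge0}b(u)-2\sum_{u\ge m}b(u).$$
The function $b$ is nonincreasing on $[0,\infty)$, so
$$\sum_{u\ge0}b(u)\ge b(1)+b(3)+\cdots=\tfrac12\,\mathbb E\lfloor W_j^2/4\rfloor\ge\frac{j-|e|}8.$$
For the last step, $\frac12\mathbb E\lfloor W_j^2/4\rfloor$ equals $j/8$ for even $j$. It equals $(j-1)/8$ for odd $j$, and then $e$ is odd. For the tail,
$$\sum_{u\ge m}b(u)\le\mathbb E\big[W_j^2;\,W_j>m\big]\le\frac{\mathbb EW_j^4}{2m^2}\le\frac{3j^2}{128\,T}\le\frac j{32}.$$
Together these give $j/16\le|e|/8+(z+|e|)/q$. Dividing by $n$ and using (9) yields $|e|+j/n\le\exp(O(K^2))\,z$. ∎
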